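# A Krylov Subspace Kalman Filter That Competes with Every Reduced-Order Linear Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter for a large field can afford only a few Krylov iterations per measurement cycle and can store only a low-rank correction to the prior covariance. This paper presents such a filter, which limits the rank by inflating the error covariance instead of truncating it. The filter is compared with all reduced-order linear filters, including those designed with knowledge of the future model. Consider any time-varying linear model with nonsingular prior covariances and $m$ measurements per cycle in white noise. For small $\varepsilon$, order $\lceil r_*/\varepsilon\rceil$ and $O(r_*\varepsilon^{-3/2}\log(m/\varepsilon))$ iterations per cycle bring the expected cumulative log-determinant prediction loss within a factor $1+O(\varepsilon)$ of that of the best filter of order $r_*$. No stability, observability, or spectral gap is assumed. The factor $(r+1)/(r+1-r_*)$ paid for having order $r$ is optimal among online linear filters, whereas truncation has an unbounded ratio.

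Two thresholds are then established for uniformly observable models. With bounded coefficients and uniformly positive process noise, one iteration per cycle gives mean-square stability whenever some linear filter of the same order is stable. Given enough memory, a dimension-independent bound on the time-averaged error holds once the iteration count exceeds a multiple of an entropy rate times $\log m$. For time-invariant, spatially stationary dynamics, the entropy rate is also a lower bound. The analysis is in exact arithmetic, and the filter uses products with the prior covariance and its inverse.

**Key words.** Krylov subspaces, Kalman filtering, reduced-order estimation, covariance inflation, competitive analysis

**AMS subject classifications.** 65F10, 93E11, 68W27

## 1. Introduction.

In linear filtering, one estimates an $l$-dimensional state $x_t$ from $m$-dimensional measurements $y_t$ that obey

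$$x_{t+1}=F_tx_t+w_t,\qquad y_t=C_tx_t+n_t,\qquad t=1,2,\ldots. \tag{1.1}$$

The vectors $x_1$, $w_t$, and $n_t$ have zero means and are mutually uncorrelated, with covariances $\Lambda_1$, $Q_t$, and $I$. Thus, the measurement noise has been whitened. The prior covariances satisfy $\Lambda_{t+1}=F_t\Lambda_tF_t^T+Q_t$, and we assume throughout that they are positive definite.

The Kalman filter propagates a full $l\times l$ error covariance, which is out of reach for the fields encountered in remote sensing. The prior, however, is often structured. For example, it is diagonalized by the fast Fourier transform when the field is stationary on a torus. For a single measurement vector, Schneider and Willsky [13] used such structure to compute a few white functionals of the data by a Lanczos iteration. The resulting estimate has an exactly known error covariance, equal to the prior minus a matrix of low rank. They closed by proposing to build a Kalman filter around this computation.

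Doing so raises a question that has no static counterpart. Every cycle ignores most of the new data, and it must also discard some old information to keep the rank bounded. Both decisions are made before one knows what will be measured next. How many iterations and how much memory keep these losses from accumulating?

Filters of this general kind were developed by Schneider [12] and Bardsley et al. [2], and a conjugate gradient ensemble filter is analyzed by Lee et al. [6]. The closest algorithms to ours are those of Pnevmatikakis et al. [11] and Pförtner et al. [10]. Both subtract a low-rank matrix from the prior and truncate it in each cycle. The latter also projects the data and shows that the reported variance accounts for the approximations. Guarantees that hold uniformly in time are known for other filters under structural hypotheses, such as a separation of scales [8] or spatial localization [4]. The best filter of a given order is the solution of a nonconvex problem, for which Bernstein and Hyland [3] gave necessary conditions. In the static case, optimal low-rank corrections are characterized by Spantini et al. [15]. We know of no earlier result that bounds the loss of a matrix-free filter by that of the best reduced-order filter for every model (1.1). This paper proves such a bound. It applies even when no filter of low order is close to the Kalman filter.

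Several ingredients come from elsewhere. Multiplicative inflation is a standard device in data assimilation [1]. Our rule for choosing it is a logarithmic analogue of the shrinkage in Liberty's matrix sketch [7] and a matrix analogue of Young's caching algorithm [18]. Comparison with a clairvoyant competitor that has less memory is due to Sleator and Tarjan [14]. Summing information gains to control variances is familiar from [16], and our entropy lower bound uses the volume argument of data-rate theorems [9, 17].

Section 2 describes the algorithm. Section 3 states the main comparison result and its converse, and section 4 states the thresholds for stability and accuracy. The proofs are in section 5. Section 6 works out two examples.

## 2. The filtering algorithm.

A *linear filter of order $r$ and width $k$* is a recursion

$$\xi_t=H_t\xi_{t-1}+K_ty_t+\omega_t,\qquad \xi_t\in\mathbb R^r,\quad \xi_0=0,\quad \operatorname{rank}K_t\le k, \tag{2.1}$$

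where $\omega_t$ is optional independent noise. The order measures memory, and the width counts the functionals read from each measurement vector. The coefficients may be random but are independent of the data. All covariances below are conditional on the coefficients, and $\mathrm E$ averages over them.

Let $\Pi_t$ be an orthogonal projector of rank at most $k$ with $K_t=K_t\Pi_t$. Denote by $P_t$, $P_t^u$, and $P_t^c$ the error covariances of the linear least-squares estimates (LLSEs) of $x_t$ from $\xi_{t-1}$, from $(\xi_{t-1},\Pi_ty_t)$, and from $\xi_t$, respectively. These are the forecast, updated, and compressed covariances. They are positive definite and satisfy

$$P_t^u=(P_t^{-1}+C_t^T\Pi_tC_t)^{-1}\preceq P_t^c\preceq\Lambda_t,\qquad P_{t+1}=F_tP_t^cF_t^T+Q_t. \tag{2.2}$$

Both $\Lambda_t-P_t$ and $\Lambda_t-P_t^c$ have rank at most $r$.

Our filter stores a white vector $\xi$ and its cross-covariance $M$ with the state. It finds each of its $k\le m$ functionals with $q$ Lanczos iterations and incorporates it by the rank-one recursion of [13].

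**Algorithm 2.1.** Start with $M$ and $\xi$ empty. In cycle $t$, perform the following steps.

1. *Update.* Set $\Pi=0$, and repeat (a)–(c) for $i=1,\ldots,k$.

   (a) With $P=\Lambda_t-MM^T$, run $q$ Lanczos iterations on
   $$A=(I-\Pi)C_tPC_t^T(I-\Pi),$$
   starting from $(I-\Pi)g$ for a new standard Gaussian vector $g$. Stop early if the Krylov subspace becomes invariant. Let $\alpha$ be the largest Ritz value and $v$ its unit Ritz vector.

   (b) Append $v^T(y_t-C_tM\xi)/\sqrt{1+\alpha}$ to $\xi$, and then append the column $PC_t^Tv/\sqrt{1+\alpha}$ to $M$.

   (c) Add $vv^T$ to $\Pi$.

   Report the estimate $M\xi$ and the diagonal of $\Lambda_t-MM^T$.

2. *Compression.* Let $\gamma_1\ge\gamma_2\ge\cdots$ and $u_1,u_2,\ldots$ be the eigenvalues and orthonormal eigenvectors of $M^T\Lambda_t^{-1}M$. Put $\gamma=\gamma_{r+1}$, or $\gamma=0$ if $M$ has at most $r$ columns. For each $j$ with $\gamma_j>\gamma$, set
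   $$d_j^2=\frac{\gamma_j-\gamma}{\gamma_j(1-\gamma)}.$$
   Replace $M$ by the columns $d_jMu_j$ and $\xi$ by the entries $d_ju_j^T\xi+(1-d_j^2)^{1/2}\omega_j$, where the $\omega_j$ are new standard Gaussian variables.

3. *Forecast.* Replace $M$ by $F_tM$.

A cycle requires $O(kq)$ products with $\Lambda_t$, $C_t$, and $C_t^T$, at most $r+k$ products with $\Lambda_t^{-1}$, and at most $r$ products with $F_t$. For given $k$, $q$, and $r$, the remaining work is linear in $l$ and $m$.

To describe step 2, order all eigenvalues decreasingly and define

$$\mu_j(P)=\log\lambda_j(P^{-1}\Lambda_t)\ge0$$

for a covariance $P\preceq\Lambda_t$ belonging to cycle $t$. Set $\mu_j=0$ for $j>l$.

**Proposition 2.2.** *Algorithm 2.1 is a linear filter of order $r$ and width $k$. At every stage, $M\xi$ is the LLSE of the state from $\xi$, and $\Lambda_t-MM^T$ is its error covariance. With $\delta_t=\mu_{r+1}(P_t^u)$,*

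$$P_t^c\preceq e^{\delta_t}P_t^u,\qquad \mu_j(P_t^c)=\max\{\mu_j(P_t^u)-\delta_t,0\}. \tag{2.3}$$

*Proof.* We check that $\operatorname{Cov}(\xi)=I$ and $\operatorname{Cov}(x_t,\xi)=M$ are preserved. The vector $v$ is orthogonal to those chosen earlier in the cycle, so $v^Tn_t$ is uncorrelated with $\xi$. Hence $v^T(y_t-C_tM\xi)$ is uncorrelated with $\xi$, has variance $1+\alpha$, and has cross-covariance $PC_t^Tv$ with $x_t$. This proves the claim for step 1.

The vectors $\Lambda_t^{-1/2}Mu_j$ are orthogonal, with squared lengths $\gamma_j$. The nonzero ones are eigenvectors of $\Lambda_t^{-1/2}P_t^u\Lambda_t^{-1/2}$, with eigenvalues $1-\gamma_j>0$. In particular, $d_j^2\le1$, and steps 2 and 3 preserve both identities. Step 2 leaves at most $r$ entries in $\xi$ and changes each eigenvalue $1-\gamma_j$ to $\min\{(1-\gamma_j)/(1-\gamma),1\}$. Since $e^{\delta_t}=1/(1-\gamma)$, this gives (2.3). □

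Compression therefore multiplies the error covariance by a scalar and caps the result at the prior. The variables $\omega_j$ serve only to make the reported covariance exact. Setting them to zero removes an uncorrelated part of the error, so the reported covariance becomes an upper bound.

## 3. The main comparison result.

For a positive semidefinite $m\times m$ matrix $A$, let

$$J_k(A)=\sum_{j\le\min(k,m)}\log(1+\lambda_j(A)),$$

and define the loss of a filter over $T$ cycles by

$$L_k=\sum_{t=1}^TJ_k(C_tP_tC_t^T). \tag{3.1}$$

The matrix $I+C_tP_tC_t^T$ is the covariance of the error in predicting $y_t$. Thus, $\exp(L_k/kT)$ is the geometric mean of the $k$ largest prediction error variances. For Gaussian data, $L_m/2$ is the expected negative log predictive density in excess of that of an observer who knows the state.

The number of Lanczos iterations that we need is

$$q\ge1+\frac{\log(6\sqrt m/\varepsilon)}{\sqrt{2\varepsilon}},\qquad 0<\varepsilon<1. \tag{3.2}$$

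**Theorem 3.1.** *Consider any model (1.1), any horizon $T$, and any deterministic choice of coefficients in (2.1) of order $r_*\le r$ and width $k_*$. Denote the losses of this competitor by $L_j^*$. If $q$ satisfies (3.2), then Algorithm 2.1 satisfies*

$$\mathrm E L_k\le c\,L^*_{k+k_*}\le c\Big(1+\frac{k_*}{k}\Big)L_k^*,\qquad c=\frac1{1-\varepsilon}\cdot\frac{r+1}{r+1-r_*}. \tag{3.3}$$

*If also $k\ge r_*$, then*

$$\mathrm E L_m\le c\Big(1+\frac{2r_*}{k}\Big)L_m^*. \tag{3.4}$$

The competitor may be optimized over the whole horizon, with knowledge of all future dynamics and sampling patterns. Taking $r=\lceil r_*/\varepsilon\rceil$ and $k=\min(m,r)$ gives

$$\mathrm EL_m\le\frac{1+2\varepsilon}{(1-\varepsilon)^2}L_m^*.$$

The bound (3.3) also covers the case in which the width is much smaller than the order.

Call a filter *online* if its coefficients in cycle $t$ do not depend on $C_s$ for $s>t$. The next result shows that each of the two structural factors in (3.3) is unavoidable and that the compression rule matters.

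**Theorem 3.2.** *Suppose that a possibly randomized online linear filter satisfies $\mathrm EL_k\le c'L_k^*$ for all models, horizons, and competitors in the class indicated.*

1. *If $m=k=1$, the filter has order $r$, and the competitors have order $r_*$ with $1\le r_*\le r$, then $c'\ge(r+1)/(r+1-r_*)$.*
2. *If the filter has width $k$ and any order, and the competitors have order and width $k_*\le k$, then $c'\ge1+k_*/k$.*
3. *If the filter is Algorithm 2.1 with truncation in step 2, that is, with the first $r$ columns $Mu_j$ kept unscaled, then no finite $c'$ exists. This holds for every $r$, even when $m=k=r_*=1$.*

## 4. Thresholds for stability and accuracy.

We next express the required resources directly in terms of the model. In this section, the units of the state are chosen so that $\|C_t\|\le1$ for all $t$. For a variance level $\theta>0$, define

$$r_\theta=\sup_t\#\{j:\lambda_j(\Lambda_t)>\theta\},\qquad h_\theta=\frac12\sup_t\sum_j\log^+\lambda_j(F_tF_t^T+Q_t/\theta), \tag{4.1}$$

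where $\log^+=\max(\log,0)$. The first quantity counts the directions that must be remembered. The second is an entropy rate: it measures the uncertainty above level $\theta$ that one cycle can create. Neither depends on the measurements.

**Theorem 4.1.** *If $\|C_t\|\le1$, $r\ge r_\theta$, and $q$ satisfies (3.2), then Algorithm 2.1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathrm EL_k}{kT}\le\frac1{1-\varepsilon}\cdot\frac{r+1}{r+1-r_\theta}\Big(\log(1+\theta)+\frac{2h_\theta}{k}\Big). \tag{4.2}$$

Bounds on the error in the entire state require observability. We use the following conditions.

*Assumptions.*

1. $\|C_t\|\le1$, and there are $\tau$ and $\beta$ such that, for every $t$, the LLSE of $x_{t+\tau}$ from $y_t,\ldots,y_{t+\tau-1}$ has error covariance at most $\beta I$.
2. The matrices $F_t$ and $Q_t$ are uniformly bounded, and $Q_t\succeq c_0I$ for some $c_0>0$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and put $\lambda_{r+1}(\Lambda_t)=0$ if $r\ge l$. If $\sup_t\lambda_{r+1}(\Lambda_t)=\infty$, then $\sup_t\mathrm E\|P_t\|=\infty$ for every linear filter of order $r$. Otherwise, Algorithm 2.1 satisfies $\sup_t\mathrm E\|P_t\|^p<\infty$ for every $p>0$ and all $k,q\ge1$.*

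Stability is thus decided by memory alone, and one iteration per cycle is enough for it. The resulting bound can grow rapidly with the dimension, however. The iteration count decides whether that growth can be avoided.

Let $r_0$ be an integer such that $\mu_{r_0+1}(P_t^{\rm KF})\le\log2$ for all $t$, where $P_t^{\rm KF}$ is the updated covariance of the exact Kalman filter. In words, the exact filter reduces the prior variance by more than half in at most $r_0$ directions.

**Theorem 4.3.**

1. *Let Assumption 1 hold, and let $q$ satisfy (3.2) with $\varepsilon=1/2$. If*
$$k\ge\min\{m,\,1500\beta\tau h_\theta\},\qquad r\ge r_0+\tau k+512\beta\tau r_\theta, \tag{4.3}$$
*then Algorithm 2.1 satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E\|P_t\|\le256\beta\tau(1+\theta). \tag{4.4}$$

2. *Let $\|C_t\|\le1$, and let $F_t=F$ be normal and commute with $Q_t=Q$. If the left side of (4.4) is at most $\theta$ for a linear filter of width $k$, then*
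$$k\ge\frac{2h_\theta}{\log(1+\theta)}. \tag{4.5}$$

The hypothesis of the second part holds for time-invariant, spatially stationary dynamics on a torus. For fixed $\theta$, $\beta$, and $\tau$, a width of order $h_\theta$ is then necessary for accuracy $\theta$ and sufficient for a constant multiple of that accuracy. The numerical constants have not been optimized.

## 5. Analysis.

The proofs keep two accounts. One records the information stored by the filter. The other records the additional information that the filter would need in order to be at least as accurate as a competitor in every direction. Inflation withdraws from at least $r+1$ directions in the first account but adds to at most $r_*$ directions in the second.

### 5.1. The information deficit.

For positive definite $P$ and $B$, define

$$\Phi(P,B)=\sum_j\log^+\lambda_j(B^{-1}P).$$

This function has the two descriptions

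$$\Phi(P,B)=\max_W\log\frac{\det W^TPW}{\det W^TBW}=\min_{0\prec X\preceq P,\ X\preceq B}\log\frac{\det P}{\det X}. \tag{5.1}$$

Here $W$ ranges over matrices of full column rank, and the empty matrix has value zero. The first description follows from Cauchy interlacing. For the second, each admissible $X$ satisfies $\lambda_j(X^{-1}P)\ge\max\{1,\lambda_j(B^{-1}P)\}$. Equality is attained by diagonalizing $P$ and $B$ by a common congruence and taking the smaller diagonal entries.

The first description shows that $\Phi$ increases with $P$, decreases with $B$, and obeys the triangle inequality $\Phi(P,B)\le\Phi(P,B')+\Phi(B',B)$.

**Proposition 5.1.** *Let $f(X)=FXF^T+Q$, with $Q\succeq0$, preserve positive definiteness.*

1. *If $0\prec X\preceq P$, then $\lambda_j(f(X)^{-1}f(P))\le\lambda_j(X^{-1}P)$ for every $j$. For all $P,B\succ0$, one has $\Phi(f(P),f(B))\le\Phi(P,B)$.*
2. *If $0\preceq D\preceq E$ and $0\preceq D'\preceq E$, then*
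$$\Phi\big((P^{-1}+D)^{-1},(B^{-1}+D')^{-1}\big)\le\Phi(P,B)-\log\det(I+PD)+\log\det(I+BE).$$
3. *Let $P'\preceq e^\delta P$ with $\delta\ge0$, and let $P'\preceq\Lambda$. If $\Lambda-B$ has at most $r_*$ positive eigenvalues, then $\Phi(P',B)\le\Phi(P,B)+r_*\delta$.*

*Proof.* For part 1, write $P=X+ZZ^T$ with $Z$ square. The two lists of eigenvalues are those of $I+Z^TF^Tf(X)^{-1}FZ$ and $I+Z^TX^{-1}Z$. Since $FXF^T\preceq f(X)$, the matrix $f(X)^{-1/2}FX^{1/2}$ is a contraction. Hence $F^Tf(X)^{-1}F\preceq X^{-1}$, which proves the first claim. The second follows by applying the first to the minimizer $X$ in (5.1), because $f(X)$ lies below both $f(P)$ and $f(B)$.

For part 2, take the same minimizer. The matrix $(X^{-1}+E)^{-1}$ lies below both updated matrices. By (5.1), their deficit is at most

$$\Phi(P,B)-\log\det(I+PD)+\log\det(I+XE).$$

The claim follows from $X\preceq B$.

For part 3, $P'-B$ has at most $r_*$ positive eigenvalues. So at most $r_*$ eigenvalues of $B^{-1}P'$ exceed one. Each is at most $e^\delta$ times the corresponding eigenvalue of $B^{-1}P$. □

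Part 1 and the triangle inequality imply that, for every $\sigma\ge\theta$,

$$\Phi(P_{t+1},\sigma I)\le\Phi(P_t^c,\sigma I)+\Phi(\sigma F_tF_t^T+Q_t,\sigma I)\le\Phi(P_t^c,\sigma I)+2h_\theta. \tag{5.2}$$

### 5.2. Information gained and information discarded.

Let $A_{t,i}$ and $\alpha_{t,i}$ be the matrix and Ritz value in the $i$th Lanczos run of cycle $t$. Define $A_{t,k+1}$ by the same formula after the last update. Put

$$a_{t,i}=\|A_{t,i}\|,\qquad \rho_t=1+a_{t,k+1},\qquad G_t=\sum_{i=1}^k\log(1+\alpha_{t,i}).$$

Each rank-one update divides $\det P$ by $1+\alpha_{t,i}$. Thus, $G_t=\log\det P_t-\log\det P_t^u$.

The first inequality below is a version of the random-start bound of Kuczyński and Woźniakowski [5]. Its short proof is included for completeness.

**Proposition 5.2.** *If $q$ satisfies (3.2), then, conditionally on all earlier runs, $\mathrm E\alpha_{t,i}\ge(1-\varepsilon)a_{t,i}$. Moreover,*

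$$(1-\varepsilon)\,\mathrm EL_k\le\sum_{t=1}^T\mathrm EG_t. \tag{5.3}$$

*For every $q\ge1$ and every realization, $\rho_t\le1+a_{t,i}$ for $i\le k$, and*

$$(r+1)\sum_{t=1}^T\delta_t\le\sum_{t=1}^TG_t. \tag{5.4}$$

*Proof.* Work in the range of $I-\Pi$, and scale so that $a_{t,i}=1$; the case $a_{t,i}=0$ is trivial. Let $g_1,g_2,\ldots$ be the coordinates of the starting vector in an eigenbasis, with $g_1$ belonging to the eigenvalue one. Put $S=\sum_{j\ge2}g_j^2$.

Let $p$ be the Chebyshev polynomial of degree $q-1$ for the interval $[0,1-\varepsilon/2]$. It has modulus at most one there, and $p(1)\ge\frac12e^{(q-1)\sqrt{2\varepsilon}}$. The Rayleigh quotient of $p(A_{t,i})g$ gives

$$1-\alpha_{t,i}\le\frac\varepsilon2+\frac{S}{S+g_1^2p(1)^2}.$$

The density of $g_1$ is at most $1/\sqrt{2\pi}$. Integrating over $g_1$ and using $\mathrm E\sqrt S\le\sqrt m$ bounds the mean of the last term by $\sqrt{\pi m/2}/p(1)$. This is at most $\varepsilon/2$ by (3.2).

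Before run $i$, the error covariance for estimating $y_t$ from $\xi$ is $I-\Pi+A_{t,i}$. These covariances decrease with $i$. The $i$th differs from the first, $I+C_tP_tC_t^T$, by a matrix of rank at most $i-1$. Hence $a_{t,i}$ is nonincreasing in $i$, and $a_{t,i}\ge\lambda_i(C_tP_tC_t^T)$ for $i\le k$. Concavity gives $\log(1+\alpha)\ge(\alpha/a)\log(1+a)$ for $0\le\alpha\le a$, and (5.3) follows.

Finally, consider $\sum_j\mu_j$ for the current covariance. It starts at zero and is never negative. The update raises it by $G_t$. Compression lowers it by at least $(r+1)\delta_t$, by (2.3). The forecast cannot raise it, by part 1 of Proposition 5.1 applied to $P_t^c\preceq\Lambda_t$. This proves (5.4). □

### 5.3. Proofs of Theorems 3.1 and 4.1.

*Proof of Theorem 3.1.* Mark the competitor's matrices with asterisks, and fix a realization of the starting vectors. Let $\Pi'_t$ project onto the sum of the ranges of $\Pi_t$ and $\Pi_t^*$. Apply part 2 of Proposition 5.1 with

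$$D=C_t^T\Pi_tC_t,\qquad D'=C_t^T\Pi_t^*C_t,\qquad E=C_t^T\Pi_t'C_t.$$

Since $\Pi_t'$ has rank at most $k+k_*$, interlacing gives $\log\det(I+P_t^*E)\le J_{k+k_*}(C_tP_t^*C_t^T)$. Therefore,

$$\Phi(P_t^u,P_t^{*u})\le\Phi(P_t,P_t^*)-G_t+J_{k+k_*}(C_tP_t^*C_t^T).$$

Replacing $P_t^{*u}$ by the larger matrix $P_t^{*c}$ cannot increase the left side. Since $\Lambda_t-P_t^{*c}$ has rank at most $r_*$, part 3 shows that replacing $P_t^u$ by $P_t^c$ then adds at most $r_*\delta_t$. Part 1 now yields

$$\Phi(P_{t+1},P_{t+1}^*)\le\Phi(P_t,P_t^*)-G_t+J_{k+k_*}(C_tP_t^*C_t^T)+r_*\delta_t.$$

The deficit is initially zero and is always nonnegative. Summing and using (5.4), we obtain

$$\Big(1-\frac{r_*}{r+1}\Big)\sum_{t=1}^TG_t\le L_{k+k_*}^*.$$

Together with (5.3), this proves the first inequality in (3.3). The second holds because the summands of $J$ are nonincreasing.

For (3.4), note that a filter of order $r_*$ has width at most $r_*$. Also, $P_t\preceq\Lambda_t$ and $\operatorname{rank}(\Lambda_t-P_t^*)\le r_*$. Weyl's inequality therefore gives

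$$\lambda_j(C_tP_tC_t^T)\le\lambda_{j-r_*}(C_tP_t^*C_t^T)\qquad(j>r_*).$$

Hence $L_m-L_k\le L_m^*-L_{k-r_*}^*$. Since $c\ge1$,

$$\mathrm EL_m\le c\,(L_m^*+L_{k+r_*}^*-L_{k-r_*}^*)\le c\Big(1+\frac{2r_*}{k+r_*}\Big)L_m^*.$$

The last step again uses that the summands are nonincreasing. □

*Proof of Theorem 4.1.* Use the fixed comparison matrix $B=\theta I$. In part 2 of Proposition 5.1, take $D'=0$ and $E=D=C_t^T\Pi_tC_t$, so that $\log\det(I+BE)\le k\log(1+\theta)$. Part 3 applies with $r_\theta$ in place of $r_*$. With (5.2), this gives

$$\Phi(P_{t+1},\theta I)\le\Phi(P_t,\theta I)-G_t+k\log(1+\theta)+r_\theta\delta_t+2h_\theta.$$

Sum over $t$, apply (5.4) and (5.3), and let $T\to\infty$. □

### 5.4. Proof of Theorem 3.2.

All three constructions have $\Lambda_1=F_t=I$ and $Q_t=0$. In the first two, the $C_t$ are random. An inequality that holds for each model also holds after averaging over them.

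*Part 1.* Let $l=r+1$ and $C_t=\sqrt\kappa\,b_t^T$, where the $b_t$ are independent and uniform on the unit sphere. For the online filter, $I-P_t$ has rank at most $r$. So $P_t\succeq uu^T$ for a unit vector $u$ independent of $b_t$. Its loss in cycle $t$ is at least $\log(1+\kappa(u^Tb_t)^2)$. By Fatou's lemma,

$$\liminf_{\kappa\to\infty}\mathrm EL_1/\log\kappa\ge T.$$

Divide time into $N$ phases of $r+1$ cycles. The vectors $b_s$ of any phase almost surely form a basis. For $j\le r_*$, write the $j$th vector of the following phase as $\sum_sc_{js}b_s$. Then $\sum_sc_{js}y_s$ predicts the corresponding value of $C_tx_t$ with error variance $\sum_sc_{js}^2$, which does not depend on $\kappa$.

A competitor can form these predictions with $r_*$ registers. At the start of a phase, register $j$ holds the prediction for the $j$th cycle. In that cycle, the register is overwritten by the new measurement. After cycle $r_*$, a linear map replaces the stored measurements by the $r_*$ partial sums for the next phase. Each remaining measurement is then added to these sums with its coefficients. This recursion has the form (2.1).

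The competitor's loss stays bounded as $\kappa\to\infty$ in $r_*$ cycles of every phase but the first. In all cycles, it is at most $\log(1+\kappa)$. Dominated convergence gives

$$c'\ge\frac{N(r+1)}{N(r+1-r_*)+r_*}.$$

Let $N\to\infty$.

*Part 2.* Let $l=m=k+k_*$ and $T=2$. Take $C_1=\sqrt\kappa I$ and $C_2=\sqrt\kappa WW^T$, where $W$ is an orthonormal basis of a uniformly random $k_*$-dimensional subspace. Every filter loses $k\log(1+\kappa)$ in the first cycle. The competitor stores $W^Ty_1$ and loses at most $k_*\log2$ in the second.

For the online filter, $P_2\succeq I-\Pi_1\succeq UU^T$, where $U$ has $k_*$ orthonormal columns and is independent of $W$. Its second loss is at least $\log\det(I+\kappa W^TUU^TW)$. The matrix $W^TU$ is almost surely nonsingular. Dividing by $\log\kappa$ and applying Fatou's lemma gives $c'\ge(k+k_*)/k$.

*Part 3.* Let $l=r+1$, with coordinate vectors $e_j$. Take $C_t=2e_t^T$ for $t\le r$ and $C_t=e_{r+1}^T$ afterward. The first $r$ columns have $\gamma_j=4/5$. Every later column has $\gamma_{r+1}=1/2$ and is discarded. So the loss is $r\log5+(T-r)\log2$.

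A competitor of order one that sums the later measurements has loss

$$r\log5+\sum_{j=1}^{T-r}\log(1+1/j)=r\log5+\log(T-r+1).$$

The ratio is unbounded in $T$. □

### 5.5. From measured components to the state.

**Proposition 5.3.** *Under Assumption 1, Algorithm 2.1 satisfies*

$$\|P_{t+\tau}\|\le4\beta\exp\Big(\sum_s\delta_s\Big)\sum_s\rho_s, \tag{5.5}$$

*where both sums are over $t\le s<t+\tau$.*

*Proof.* Fix the starting vectors. Consider the LLSEs that use $\xi_{t-1}$ and the subsequent functionals $\Pi_sy_s$ without any compression, and mark their covariances with hats. Each update or forecast map $f$ is monotone and satisfies $f(aX)\preceq af(X)$ for $a\ge1$. By (2.2) and (2.3),

$$\hat P_s^u\preceq P_s^u,\qquad P_{t+\tau}\preceq\exp\Big(\sum_s\delta_s\Big)\hat P_{t+\tau}.$$

Let $\hat y_s$ be the LLSE of $y_s$ from these functionals through cycle $s$. The covariance of $y_s-\hat y_s$ is $(I-\Pi_s)(I+C_s\hat P_s^uC_s^T)(I-\Pi_s)$, whose norm is at most $\rho_s$.

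Write the estimate in Assumption 1 as $\sum_sN_sy_s$. Its error contains the uncorrelated component $-\sum_sN_sn_s$, so $\sum_sN_sN_s^T\preceq\beta I$. The estimate $\sum_sN_s\hat y_s$ uses only the selected functionals and $\xi_{t-1}$. Its error covariance therefore dominates $\hat P_{t+\tau}$. For a unit vector $u$, the triangle and Cauchy–Schwarz inequalities give

$$(u^T\hat P_{t+\tau}u)^{1/2}\le\sqrt\beta+\sum_s\|N_s^Tu\|\sqrt{\rho_s}\le2\Big(\beta\sum_s\rho_s\Big)^{1/2}.\qquad\square$$

### 5.6. Proof of Theorem 4.2.

Every filter of order $r$ has $\|P_t\|\ge\lambda_{r+1}(\Lambda_t)$, which proves the first assertion.

For the second, decrease $c_0$ so that $\Lambda_1\succeq c_0I$. Then $P_t\succeq c_0I$ and $P_t^u\succeq c_0(1+c_0)^{-1}I$. Since $\lambda_{r+1}(\Lambda_t)$ is bounded, so is $\delta_t=\mu_{r+1}(P_t^u)$. The inequality

$$\lambda_j(P_{t+1})\le\|F_t\|^2e^{\delta_t}\lambda_j(P_t^u)+\|Q_t\|$$

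then bounds $\lambda_j(P_{t+1})$ by a constant multiple of $\lambda_j(P_t^u)$. Consequently, the nonnegative quantity $z_t=\log\det(P_t/c_0)$ satisfies $z_{t+1}\le z_t-G_t+O(1)$, with a deterministic constant.

Let $\zeta_t$ be the squared cosine of the angle between the first starting vector of cycle $t$ and a dominant eigenvector of $A_{t,1}$. It is almost surely positive, and its conditional distribution does not depend on the past. For any $q\ge1$, we have $\alpha_{t,1}\ge\zeta_ta_{t,1}$, and hence $G_t\ge\zeta_t\log\rho_t$.

Put $\zeta=\min_s\zeta_s$ and $Z=\sum_s\log\rho_s$, over $t\le s<t+\tau$. The preceding bounds and (5.5) give a constant $c_1\ge0$ such that

$$z_{t+\tau}\le z_t+c_1-\zeta Z,\qquad z_{t+\tau}\le c_1+lZ.$$

Eliminating $Z$ yields $(1+\zeta/l)z_{t+\tau}\le z_t+2c_1$. Conditionally on the cycles before $t$,

$$\mathrm Ee^{pz_{t+\tau}}\le e^{pz_t}\,\mathrm E\exp\Big(2pc_1-\frac{pz_t\zeta}{l+\zeta}\Big).$$

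The last expectation is bounded and tends to zero as $z_t\to\infty$, by dominated convergence. So the right side is at most $\frac12e^{pz_t}+c_2$ for a constant $c_2$. The first $\tau$ values of $z_t$ are bounded because $P_t\preceq\Lambda_t$. Iteration gives $\sup_t\mathrm Ee^{pz_t}<\infty$. The theorem follows from $\|P_t\|\le c_0e^{z_t}$. □

### 5.7. Proof of Theorem 4.3.

*Part 1.* We first show that inflation cannot come in large bursts. We then integrate the deficit over all variance levels, which converts a logarithmic bound into a mean-square bound.

Put

$$\nu=r+1-r_0,\qquad \eta=\frac{k\log2}{\nu},\qquad \phi_t=\frac1\nu\sum_{j>r_0}\mu_j(P_t).$$

Since $P_t\succeq P_t^u\succeq P_t^{\rm KF}$, both $\mu_j(P_t)$ and $\mu_j(P_t^u)$ are at most $\log2$ for $j>r_0$. Also, $\mu_j(P_t)=0$ for $j>r$. Thus, $0\le\phi_t\le\log2$.

The update has rank at most $k$, so $\mu_{j+k}(P_t^u)\le\mu_j(P_t)$. It therefore raises $\sum_{j>r_0}\mu_j$ by at most $k\log2$. Compression lowers this sum by at least $\nu\delta_t$, and the forecast cannot raise it. Hence

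$$\delta_t\le\phi_t-\phi_{t+1}+\eta. \tag{5.6}$$

Because $\nu\ge\tau k$, any $\tau$ consecutive values of $\delta_t$ sum to at most $2\log2$. Proposition 5.3 gives

$$\|P_{t+\tau}\|\le16\beta\sum_{s=t}^{t+\tau-1}\rho_s. \tag{5.7}$$

If $k=m$, then $\rho_s=1$ and we are done. Assume from now on that $k\ge1500\beta\tau h_\theta$.

Fix $\sigma\ge\theta$, and use the moving level $\sigma_t=2\sigma e^{-\phi_t}\in[\sigma,2\sigma]$. Apply part 2 of Proposition 5.1 to each rank-one update, with $B=\sigma_tI$, $D'=0$, and $E=D$. An update also cannot increase the deficit, by monotonicity. Thus,

$$\Phi(P_t^u,\sigma_tI)\le\Phi(P_t,\sigma_tI)-\sum_{i=1}^k\log^+\frac{1+\alpha_{t,i}}{1+2\sigma}. \tag{5.8}$$

By (2.3) and (5.2),

$$\Phi(P_{t+1},e^{\delta_t}\sigma_tI)\le\Phi(P_t^u,\sigma_tI)+2h_\theta.$$

By (5.6), $\sigma_{t+1}\ge e^{\delta_t-\eta}\sigma_t$. At most $r_\theta$ eigenvalues of $P_{t+1}$ exceed $\sigma_{t+1}$, so changing the level to $\sigma_{t+1}$ costs at most $r_\theta\eta$. Moreover, $\Phi(P_{t+1},\sigma_{t+1}I)=0$ when $\sigma\ge\|P_{t+1}\|$. Therefore,

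$$\Phi(P_{t+1},\sigma_{t+1}I)\le\Phi(P_t^u,\sigma_tI)+(2h_\theta+r_\theta\eta)\,\mathbf 1\{\sigma<\|P_{t+1}\|\}. \tag{5.9}$$

Combine (5.8) and (5.9), sum over $t$, and integrate over $\sigma\in[\theta,\infty)$. The initial deficit has a finite integral. Each logarithm in (5.8) is at least $\log2$ when $\sigma\le(1+\alpha_{t,i})/4-1/2$. We obtain

$$\log2\sum_{t=1}^T\sum_{i=1}^k\Big(\frac{1+\alpha_{t,i}}4-(1+\theta)\Big)\le(2h_\theta+r_\theta\eta)\sum_{t=1}^T\|P_{t+1}\|+O(1),$$

where $O(1)$ is independent of $T$.

Let $R=\sum_{t\le T}\mathrm E\rho_t$. Proposition 5.2 gives $\mathrm E(1+\alpha_{t,i})\ge\frac12\mathrm E\rho_t$. Taking expectations and using (5.7),

$$k\log2\,\Big(\frac R8-(1+\theta)T\Big)\le16\beta\tau(2h_\theta+r_\theta\eta)R+O(1).$$

By (4.3), each of $32\beta\tau h_\theta$ and $16\beta\tau r_\theta\eta$ is at most $(k\log2)/32$. Hence $R\le16(1+\theta)T+O(1)$. Another application of (5.7) proves (4.4).

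*Part 2.* Assume $h_\theta>0$. Let $W$ be an orthonormal basis of the spectral subspace of $FF^T+Q/\theta$ for the eigenvalues greater than one. This matrix commutes with $F$, $F^T$, and $Q$, so the subspace is invariant under all three. Put $F_0=W^TFW$ and $Q_0=W^TQW$, and define

$$\psi(p)=\log\det(F_0F_0^T+Q_0/p).$$

This is a sum of functions $\log(a+b/p)$ with $a,b\ge0$. It is convex and nonincreasing, and $\psi(\theta)=2h_\theta$.

For the given filter, let $p_t=\|P_t\|$, $X_t=W^TP_tW$, and $Y_t=W^TP_t^uW$. By (5.1),

$$\log\det X_t-\log\det Y_t\le\Phi(P_t,P_t^u)\le k\log(1+p_t).$$

Also, $X_{t+1}\succeq F_0Y_tF_0^T+Q_0$ and $Y_t\preceq p_tI$. Part 1 of Proposition 5.1, applied to the latter pair, gives

$$\log\det X_{t+1}-\log\det Y_t\ge\psi(p_t).$$

The function $\psi(p)-k\log(1+p)$ is convex and decreasing. With $\bar p_T=T^{-1}\sum_{t\le T}\mathrm Ep_t$, summation and Jensen's inequality yield

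$$\psi(\bar p_T)-k\log(1+\bar p_T)\le\frac{l\,\mathrm Ep_{T+1}-\log\det X_1}{T}.$$

Since $\limsup\bar p_T\le\theta$, the numbers $\mathrm Ep_{T+1}$ are bounded along a subsequence. Passing to the limit along it gives $2h_\theta\le k\log(1+\theta)$. □

## 6. Examples.

The following two examples evaluate the bounds analytically.

The first is a drifting stationary field on a torus. Let $\Lambda_t=\Lambda$ be circulant, let $F=fU$ with $U$ a shift and $0<f<1$, and let $Q=(1-f^2)\Lambda$. The matrices $C_t$ select arbitrary sets of pixels, such as the cloud-free parts of satellite tracks. Then

$$2h_\theta=\sum_{\lambda_j(\Lambda)>\theta}\log\Big(1+(1-f^2)\Big(\frac{\lambda_j(\Lambda)}\theta-1\Big)\Big)\le(1-f^2)\frac{\|\Lambda\|}{\theta}\,r_\theta.$$

A static estimator needs at least $r_\theta$ functionals in each cycle to bring the error covariance below $\theta I$. The width called for by Theorem 4.1 is proportional instead to $h_\theta$, which falls in inverse proportion to the correlation time as $f\to1$. The bound (4.2) holds for every sampling pattern.

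The second example has many weakly unstable directions. Let

$$F=\operatorname{diag}(e^aI_n,0),\qquad Q=aI,\qquad \Lambda_1=C_t=I,\qquad 1/n\le a\le1.$$

Assumption 1 holds with $\tau=1$ and $\beta=e^2+1$. For every $\theta\ge1$, one has $r_\theta=n$ and $an\le h_\theta\le3an/2$, and one may take $r_0=n$. By Theorem 4.2, the filter is stable exactly when $r\ge n$, even with one iteration per cycle. By Theorem 4.3, every filter of width $k\le an$ has time-averaged error at least $e^{2an/k}-1$. Algorithm 2.1 has error bounded by an absolute constant with $r=O(n)$ and $k=O(an)$. Memory is therefore governed by the number of unstable directions, and width by the sum of their growth rates.

## 7. Conclusion.

Krylov subspace estimation, combined with capped inflation, yields a filter with exactly known error variances whose logarithmic prediction loss is within an explicit factor of that of every linear filter of no greater order. Under uniform observability and the conditions of section 4, memory determines stability, and an entropy rate determines the width needed for dimension-independent accuracy.

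Several questions remain. We have shown that each structural factor in (3.3) is necessary, but not that their product is. Our lower bounds count functionals, so they leave the factor $\log m$ in the iteration count open. The analysis does not cover roundoff or starting vectors that depend on the data. Finally, for unstable dynamics, $\Lambda_t$ grows without bound, and a practical implementation would need a representation of $\Lambda_t-MM^T$ that avoids cancellation.
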